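\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\rnd}[1]{\left\lfloor #1 \right\rceil}

\begin{document}

\title{Delivery from Replicated Databases under Worst-Case Popularity: Exact Capacity of Linear Networks and a Constant Gap for Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-intensive edge services fetch static objects from databases that are replicated across the network. Existing control policies are throughput-optimal among routing schemes, and the rates they support depend on which databases are requested. This paper asks which rates can be supported for {\em every} request pattern when arbitrary coding is allowed. We assume a fixed but arbitrary placement of whole databases, each with an unlimited supply of independent objects. Objects are consumed at the requesting node, and the caches are told what is requested. For every wired network, and every linear finite-field network with broadcast and interference, we prove a max-flow min-cut theorem: a rate vector can be supported for all request patterns if and only if it can be supported for each database alone. For every full-duplex multi-hop Gaussian network with $n$ nodes and fixed known gains, the same cut condition is accurate to $O(n\log n)$ bits per node, independently of the gains, the placement and the number of databases. An online policy attains these guarantees without traffic statistics. In wired networks with symmetric links and at most $r$ copies of each database, the largest gain over routing lies between $(0.48-o(1))\ln r$ and $(0.5+o(1))\ln r$, whatever the network size.
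\end{abstract}

\section{Introduction}

Services such as augmented reality combine a user's {\em live} stream with {\em static} objects drawn from large databases. No edge server can hold every database, so each one is replicated at some of the nodes, and missing objects have to cross the network. Cai, Llorca, Tulino and Molisch \cite{cai,cailong} modeled such {\em data-intensive} services, found their stability region under routing, and designed a policy, DI-DCNC, that attains it. Throughput-optimal routing has since been developed for general service graphs \cite{dag}.

That region is a limit of routing, and it depends on the popularity of each database at each node. An operator, however, often knows how much a node will consume better than what it will ask for. It is then natural to seek the rates that the network can guarantee {\em whatever is requested}, by any scheme.

One condition is clearly necessary: the rates must be feasible when all nodes draw on the same database. Under routing it is far from sufficient. Suppose that a server broadcasts one bit per slot to $N$ users, and that user $i$ caches all databases except the $i$th. Any single database can be consumed by everyone at rate $1$. If each user asks for the database it lacks, routing gives rate $1/N$. Here, sending the sum of the requested bits restores rate $1$, as in index coding \cite{index} and coded caching \cite{mn}. We show that coding removes this loss in every linear network and for every placement, and removes it up to an additive constant in Gaussian networks.

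Capacity theorems for arbitrary topologies mostly concern a common source or a common demand. They include multicast in wired \cite{acly} and wireless \cite{adt} networks, and broadcast of private messages from one source, which is solved exactly in linear networks and within a constant gap in Gaussian ones \cite{krv,lkk}. The latter is our problem with one database stored at one node. With many caches, known results treat servers that hold the whole library \cite{multiserver}, give the one-shot linear degrees of freedom of single-hop networks within a factor $2$ \cite{interference}, prove a separation within a factor $24$ for a class of single-server schemes \cite{separation}, or give scaling laws for random networks \cite{nsw}. Most of these works also design the placement by splitting files. We take the placement as given, as in \cite{cai}, and allow any topology.

This paper makes three contributions, for the model of Section~\ref{sec:model}.
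\begin{itemize}
\item We determine the stability region under worst-case popularity, exactly for linear (including wired) networks and within $O(n\log n)$ bits per node for Gaussian networks (Theorem~\ref{thm:region}).
\item We give an online policy that attains these guarantees and knows neither the arrival rates nor the popularity (Theorem~\ref{thm:policy}).
\item For symmetric wired networks, we bound the largest gain over routing in terms of the number of copies, with leading constants that differ by $4\%$ (Theorem~\ref{thm:gain}). We also show that the gain can be unbounded under uniform popularity, against every uncoded placement (Theorem~\ref{thm:storage}).
\end{itemize}

The proof uses several earlier ideas. Random relay maps, analyzed through the set of nodes that confuse two inputs, come from \cite{adt}, and their use for broadcast comes from \cite{krv}. In linear networks our code can be viewed as a multi-source multicast code run backwards, a duality known from the computation of sums \cite{raidey,zhan}. Discretizing a Gaussian network at bounded cost follows \cite{adt,anand}, and finite-field precoding for a single wireless hop appears in \cite{hong}. The main new step is for multi-hop Gaussian networks, where different groups of caches must encode without knowing each other's data. We show that their signals can simply be superposed through the nonlinear relays, because the resulting error lies in a small set that does not depend on the signals (Lemma~\ref{lem:super}).

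\section{System Model}
\label{sec:model}

\subsection{Cache-Enabled Network Model}

The network has a set $\cV$ of $n$ nodes and operates in slots. Logarithms are in base $2$, except for $\ln$. We consider two channel models. Each has a cut function $C(S)$ that measures how much information can enter $S\subseteq\cV$ in a slot. Let $H_S$ be the channel matrix from the nodes outside $S$ to the nodes in $S$.

\subsubsection{Linear Networks}
Node $j$ sends a vector $x_j(t)$ over a finite field $\F$, node $i$ receives $y_i(t)=\sum_j H_{ij}x_j(t)$, and
\begin{align*}
C(S)=\operatorname{rank}(H_S)\log|\F|.
\end{align*}
A {\em wired} network, whose link $(i,j)$ carries an integer number $C_{ij}$ of bits per slot, is a special case with $C(S)=\sum_{i\notin S,\,j\in S}C_{ij}$.

\subsubsection{Gaussian Networks}
Node $j$ sends a real signal with average power at most $1$. Node $i$ receives $y_i(t)=\sum_j h_{ij}x_j(t)+z_i(t)$, where the noises are independent standard normal variables, and
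\begin{align*}
C(S)=\tfrac12\log\det(I+H_SH_S^{\mathsf T}).
\end{align*}

In both models the nodes are full-duplex, the channel is fixed and known, and cycles are allowed.

There are $K$ databases. Database $k$ is stored in full at a nonempty set $\cV(k)$ of nodes, and the other nodes initially know nothing of its content. Objects are independent uniform strings of $L$ bits. Each database has infinitely many objects; only the converse uses this assumption.

\subsection{Service and Client Model}

In slot $t$, node $i$ receives $a_i(t)$ requests. The vectors $(a_i(t))_{i\in\cV}$ are bounded and i.i.d.\ over time, and $\lambda_i=L\,\E[a_i(t)]$ is the arrival rate in bits. Each request {\em names} a database and an object in it. The names at each node form an arbitrary fixed sequence that is revealed as requests arrive. Arrivals and names are shared over a control plane, whose cost is not counted.

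A request is answered when its node outputs the object. This is the static pipeline of \cite{cai} for a service whose live input and output stay at a node with enough computing power. If the output and the live packet together reveal the object, as with a scene overlay, processing elsewhere is one of the schemes allowed below. Section~\ref{sec:ext} considers other services.

\subsection{Queuing System}

Requests for a locally stored database are answered at once. The others wait at their node, in one queue per database. Let $Q_i$ be the total backlog at node $i$.

\section{Policy Space and Network Stability Region}

\subsection{Policy Space}

A node may send any function of its databases, its past receptions, the requests announced so far, and shared randomness. A policy {\em stabilizes $\blam$ with error $\delta$} if, for all name sequences, $\E[Q_i(t)]/t\to0$ for every $i$ and the expected number of wrong answers by time $t$ is at most $\delta t$.

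\subsection{Network Stability Region}

The {\em universal stability region} $\Lambda^\star$ is the closure of the set of vectors $\blam$ that can be stabilized with error $\delta$ for every $\delta>0$.

Call $S\subseteq\cV$ {\em deficient} if $S\cap\cV(k)=\emptyset$ for some $k$. Write $\lambda(S)=\sum_{i\in S}\lambda_i$, and similarly for other vectors. Define
\begin{align*}
\cP(c)=\{\blam\ge0:\lambda(S)\le C(S)+c\ \ \forall\text{ deficient }S\}.
\end{align*}

\begin{theorem}\label{thm:region}
In the model of Section~\ref{sec:model}, the following hold for every placement.

(i) In a linear network, $\Lambda^\star=\cP(0)$.

(ii) In a Gaussian network, $\Lambda^\star\subseteq\cP(n/2)$. Moreover, $(\blam-\Gamma\bm1)^+\in\Lambda^\star$ for every $\blam\in\cP(n/2)$, where
\begin{align*}
\Gamma=4n\log(2n+3)+7n.
\end{align*}
\end{theorem}

\begin{IEEEproof}
Achievability follows from Theorem~\ref{thm:policy} below, letting $\gamma\to0$ in case (i).

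For the converse, let $S\cap\cV(k)=\emptyset$ and $\lambda(S)>0$. Let all requests name distinct objects of database $k$. Condition on the arrivals, the shared randomness and the other databases. The transmissions of $S$ are then functions of its past receptions. By the cut-set argument \cite[Sec.~15.10]{ct}, the information that $S$ obtains about the requested objects in $t$ slots is at most
\begin{align}\label{eq:cut}
\sum\nolimits_{\tau\le t}I\big(x_{\cV\setminus S}(\tau);\,y_S(\tau)\mid x_S(\tau)\big).
\end{align}

In a linear network, \eqref{eq:cut} is at most $tC(S)$. In a Gaussian network, concavity bounds it by $\frac t2\log\det(I+H_S\Sigma H_S^{\mathsf T})$, where $\Sigma\succeq0$ has diagonal entries at most $1$. Replacing $\Sigma$ by $I+\Sigma$ bounds this determinant by
\begin{align*}
\det(I+\Sigma)\det\big((I+\Sigma)^{-1}+H_S^{\mathsf T}H_S\big)\le2^n\,2^{2C(S)},
\end{align*}
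where we used Hadamard's inequality. So \eqref{eq:cut} is at most $t(C(S)+n/2)$.

By time $t$, the nodes of $S$ request $t\lambda(S)$ independent bits on average. The expected number that are wrong or unanswered is at most $\delta Lt+o(t)$. For small $\delta$, Fano's inequality and the concavity of the binary entropy $h_2$ show that \eqref{eq:cut} is at least $t\lambda(S)[1-h_2(\delta L/\lambda(S))]-o(t)$. Let $t\to\infty$ and then $\delta\to0$.
\end{IEEEproof}

The converse uses a single database. Thus, in a linear network, no mixture of requests is harder than the hardest single database. In a wired network, $\blam\in\Lambda^\star$ exactly when, for each $k$ separately, some flow from $\cV(k)$ delivers $\lambda_i$ to every node $i$. This takes $K$ max-flow computations to check.

\section{Proposed Algorithm}

We first introduce a noiseless virtual system (Section~\ref{sec:virtual}). In it, one relay code lets the caches of any database steer the outputs of all other nodes (Section~\ref{sec:code}). We then superpose such signals in the actual network (Section~\ref{sec:actual}) and select codes by a max-weight rule (Section~\ref{sec:control}).

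\subsection{Virtual System}
\label{sec:virtual}

In the virtual system, node $j$ sends a vector $u_j$ over a field $\F$, and node $i$ observes a vector $q_i=\Phi_i(u)$ over $\F$. A linear network is its own virtual system, and we set $g=0$.

For a Gaussian network, set $g=3n$ and $\F=\F_p$, where $p>1+\max_i\sum_j|h_{ij}|$ is an odd prime. For $u\in\F_p$, let $\iota(u)\in(-\frac12,\frac12)$ be its centered integer representative divided by $p$. With $\rnd{\cdot}$ denoting a nearest integer (ties rounded up), let
\begin{align*}
\Phi_i(u)=\rnd{\sum\nolimits_jh_{ij}\,\iota(u_j)}\bmod p.
\end{align*}

\begin{lemma}\label{lem:collision}
Let $u$ and $u'$ have the same fixed entries on $S$, and let all their other entries be independent and uniform. Then
$\Prob[\Phi_i(u)=\Phi_i(u')\ \forall i\in S]\le2^{g-C(S)}$.
\end{lemma}

\begin{IEEEproof}
In a linear network the probability is $|\F|^{-\operatorname{rank}H_S}$.

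In a Gaussian network, let $x,x'$ be the vectors $\iota(u_j),\iota(u'_j)$ for $j\notin S$. By the choice of $p$, rounded values that agree modulo $p$ are equal. The event therefore implies $\|H_S(x-x')\|_\infty\le1$.

Let $v=x-x'+\theta$, where $\theta$ has independent entries uniform on $[-\frac1{2p},\frac1{2p}]$. Since $x+\theta$ is uniform on a unit cube, $v$ has density at most $1$. On the event, $\|v\|_\infty\le1$ and $\|H_Sv\|_\infty\le\frac32$, so $\|v\|_2^2+\|H_Sv\|_2^2\le9n/4$. Hence the probability is at most
\begin{align*}
\int e^{\frac n2-\frac29(\|v\|_2^2+\|H_Sv\|_2^2)}dv\le\Big(\frac{9\pi e}2\Big)^{n/2}2^{-C(S)}.
\end{align*}
Finally, $9\pi e/2<64$.
\end{IEEEproof}

\subsection{Virtual Network Code}
\label{sec:code}

Time is divided into frames of $B$ slots. Fix a margin $\gamma>0$, with $\gamma=n/2$ in the Gaussian case. For a vector $m$ of nonnegative integers, put $\mu_i=m_i\log|\F|$. Call $m$ {\em admissible} if it vanishes at nodes that store every database, and
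\begin{align}\label{eq:adm}
\mu(S)/B+\gamma\le C(S)-g
\end{align}
for every deficient $S$ with $\mu(S)>0$. There are finitely many admissible vectors, and $m=0$ is one of them.

A {\em code} consists of matrices $A_{j,t},G_i$ and vectors $b_{j,t}$ over $\F$. Let $q_j(<t)$ stack the observations of node $j$ in the frame before slot $t$. Node $j$ sends
\begin{align}\label{eq:relay}
u_j(t)=A_{j,t}\,q_j(<t)+b_{j,t}+s_j(t),
\end{align}
where $s=(s_j(t))$ is called the {\em injection}. At the end of the frame, node $i$ computes the output
\begin{align}\label{eq:output}
w_i(s)=G_i\,q_i(<B+1)\in\F^{m_i}.
\end{align}
A {\em $k$-injection} is an injection that vanishes outside $\cV(k)$.

\begin{lemma}\label{lem:steer}
For all large $B$, every admissible $m$ has a code with the following property. For every $k$ and all targets $c_i\in\F^{m_i}$, there are $k$-injections $s,s'$ with
\begin{align*}
w_i(s)+w_i(s')=c_i\quad\text{for all }i\notin\cV(k).
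\end{align*}
\end{lemma}

\begin{IEEEproof}
We bound a collision probability, as in the leftover hash lemma \cite{ill}. Draw all entries of the code independently and uniformly. Fix $k$ and put $U=\cV\setminus\cV(k)$. Run the virtual system twice with this code, using two independent uniform $k$-injections. Let $S_t$ be the set of nodes of $U$ whose observations in the two runs agree through slot $t$. Then $U=S_0\supseteq S_1\supseteq\dots\supseteq S_B$.

Condition on all random choices for slots before $t$. The pairs $(u_j(t),u'_j(t))$ sent in the two runs are independent across nodes. For $j\in S_{t-1}$ the two entries are equal. For every other $j$ they are independent and uniform. If $j\in\cV(k)$, this is due to the injections. Otherwise it holds because a uniform affine map is applied to two distinct histories. By Lemma~\ref{lem:collision}, the conditional probability that $S_t=S_{t-1}$ is at most $2^{g-C(S_{t-1})}$.

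Fix $Z\subseteq U$ with $\mu(Z)>0$. Every $S$ with $Z\subseteq S\subseteq U$ is deficient, so \eqref{eq:adm} gives $C(S)-g\ge\mu(Z)/B+\gamma$. At most $B^n$ chains $(S_t)$ end at $Z$, and each has $S_t=S_{t-1}$ in at least $B-n$ slots. With $C_{\max}=\max_SC(S)$,
\begin{align*}
\Prob[S_B=Z]&\le B^n\,2^{-(B-n)(\mu(Z)/B+\gamma)}\le\epsilon_B\,2^{-\mu(Z)},
\end{align*}
where $\epsilon_B=B^n2^{nC_{\max}-\gamma B}$.

Given the two runs, the outputs of the nodes $i\in U\setminus S_B$ agree independently with probabilities $2^{-\mu_i}$, over the choice of the $G_i$. The outputs therefore agree on all of $U$ with probability
\begin{align*}
\sum_{Z\subseteq U}\Prob[S_B=Z]\,2^{\mu(Z)-\mu(U)}\le(1+2^n\epsilon_B)\,2^{-\mu(U)}.
\end{align*}
Here the sets with $\mu(Z)=0$ contribute at most $2^{-\mu(U)}$ in total.

For a fixed code, let $X_k$ be $2^{\mu(U)}$ times the conditional probability of this agreement. Let $\mathcal R_k$ be the set of vectors $(w_i(s))_{i\in U}$ produced by $k$-injections. The Cauchy--Schwarz inequality gives $X_k\ge2^{\mu(U)}/|\mathcal R_k|\ge1$. Markov's inequality, applied to $X_k-1$, gives $\Prob[X_k\ge2]\le2^n\epsilon_B$.

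There are at most $2^n$ distinct sets $\cV(k)$. Once $4^n\epsilon_B<1$, some code thus has $X_k<2$ for all $k$. Each $\mathcal R_k$ then contains more than half of the group $\prod_{i\in U}\F^{m_i}$, so it meets $(c_i)_{i\in U}-\mathcal R_k$.
\end{IEEEproof}

\subsection{Superposition in the Actual Network}
\label{sec:actual}

The actual network also follows \eqref{eq:relay} and \eqref{eq:output}, and we mark its variables with hats. In the Gaussian case, node $j$ transmits $\iota(\hat u_j(t))$, which meets the power constraint, and takes $\hat q_j(t)=\rnd{y_j(t)}\bmod p$.

Call a frame {\em quiet} if $\sum_{i,t}|z_i(t)|\le nB$. Since $\E|z_i(t)|<1$, this has probability tending to $1$ as $B$ grows. In a linear network every frame is quiet.

\begin{lemma}\label{lem:super}
Every code has sets $E_i\subseteq\F^{m_i}$ with the following property. For all injections $s^1,\dots,s^{2n}$, if the actual network uses their sum in a quiet frame, then
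\begin{align*}
\hat w_i-\sum\nolimits_\nu w_i(s^\nu)\in E_i\quad\text{for all }i.
\end{align*}
In a linear network $|E_i|=1$. In a Gaussian network $|E_i|\le(e(2n+3)^2)^{nB}$.
\end{lemma}

\begin{IEEEproof}
In a linear network $w_i$ is affine in $s$, so the difference is the constant $(1-2n)w_i(0)$.

In a Gaussian network, let $u^\nu,q^\nu$ be the virtual run with injection $s^\nu$. Define, in $\F_p$,
\begin{align*}
\Delta_j=\hat u_j-\sum\nolimits_\nu u_j^\nu,\qquad\eta_i=\hat q_i-\sum\nolimits_\nu q_i^\nu.
\end{align*}
The injections cancel in \eqref{eq:relay}, which leaves
\begin{align}\label{eq:Delta}
\Delta_j(t)=A_{j,t}\,\eta_j(<t)+(1-2n)\,b_{j,t}.
\end{align}
In each slot, define the {\em carry}
\begin{align*}
\omega_j=\iota(\hat u_j)-\sum\nolimits_\nu\iota(u_j^\nu)-\iota(\Delta_j).
\end{align*}
It is an integer, because $\iota$ is additive modulo $1$. It is a sum of $2n+2$ terms of size less than $\frac12$, so $|\omega_j|\le n$.

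Put $y_i^\nu=\sum_jh_{ij}\iota(u_j^\nu)$ and $y_i^0=\sum_jh_{ij}(\iota(\Delta_j)+\omega_j)$. Then $y_i=\sum_{\nu=0}^{2n}y_i^\nu+z_i$. The integer
\begin{align*}
\varepsilon_i=\rnd{y_i}-\sum\nolimits_{\nu=0}^{2n}\rnd{y_i^\nu}
\end{align*}
therefore satisfies $|\varepsilon_i|\le|z_i|+n+1$. Modulo $p$,
\begin{align}\label{eq:eta}
\eta_i(t)=\rnd{\sum\nolimits_jh_{ij}\big(\iota(\Delta_j(t))+\omega_j(t)\big)}+\varepsilon_i(t).
\end{align}

By induction on $t$, equations \eqref{eq:Delta} and \eqref{eq:eta} determine $\Delta$ and $\eta$ from the code and the arrays $\omega,\varepsilon$ alone. The same is true of the difference in the lemma, which equals $G_i\,\eta_i(<B+1)$.

It remains to count these arrays. Let $d=nB$. There are at most $(2n+1)^d$ choices of $\omega$. In a quiet frame, $\|\varepsilon\|_1\le(n+2)d$. The unit cubes centered at such integer vectors lie in the $\ell_1$ ball of radius $(n+\frac52)d$, whose volume is
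\begin{align*}
((2n+5)d)^d/d!\le(e(2n+5))^d.
\end{align*}
Let $E_i$ collect the resulting differences, and use $(2n+1)(2n+5)\le(2n+3)^2$.
\end{IEEEproof}

\subsection{Control Decisions}
\label{sec:control}

For each admissible $m$, fix a code from Lemma~\ref{lem:steer}. At node $i$, choose a maximal codebook $\mathcal C_i\subseteq\F^{m_i}$ whose translates $c+E_i$, $c\in\mathcal C_i$, are pairwise disjoint. By maximality, $\mathcal C_i+E_i-E_i$ is the whole space, so
\begin{align}\label{eq:gv}
|\mathcal C_i|\ge2^{\mu_i}/|E_i|^2.
\end{align}
A codeword can carry $M_i(m)=\lfloor(\log|\mathcal C_i|)/L\rfloor$ objects. Each frame proceeds as follows.

\underline{\bf Scheduling:} Choose an admissible $m$ that maximizes $\sum_iQ_iM_i(m)$. Each node $l$ takes up to $M_l(m)$ requests from its longest queue, say that of database $\kappa(l)$. Let $c_l\in\mathcal C_l$ encode these objects, padded with zeros. Every node of $\cV(\kappa(l))$ can compute $c_l$.

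\underline{\bf Precoding:} For each $l$, take the target that equals $c_l$ at node $l$ and $0$ elsewhere. The nodes of $\cV(\kappa(l))$ compute, by a common rule, two injections for this target as in Lemma~\ref{lem:steer}. Each node adds its own components of these injections in \eqref{eq:relay}. The network thus uses the sum of $2n$ injections.

\underline{\bf Decoding:} Node $i$ starts from $\hat w_i$. For each $l$ with $i\in\cV(\kappa(l))$, it simulates the two virtual runs for $l$, subtracts its outputs in them, and adds its component of the target for $l$. For every other $l$, those two outputs already sum to its component of the target. In a quiet frame the result lies in $c_i+E_i$ by Lemma~\ref{lem:super}, and so identifies $c_i$.

In a linear network the injections are found by solving linear equations, and $\mathcal C_i=\F^{m_i}$. In a Gaussian network, precoding and decoding use exhaustive search, and we make no efficiency claim.

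\subsection{Performance Analysis}

\begin{theorem}\label{thm:policy}
Fix the network, the placement, $\gamma$ and $\delta>0$. For all large $B$, the policy stabilizes

(i) $(\blam-2\gamma\bm1)^+$ for every $\blam\in\cP(0)$, without errors, in a linear network;

(ii) $(\blam-\Gamma\bm1)^+$ for every $\blam\in\cP(n/2)$, with error $\delta$, in a Gaussian network.

The time-averaged expected backlog is bounded uniformly over name sequences.
\end{theorem}

\begin{IEEEproof}
Let $\blam'$ be the arrival vector in the statement. Nodes that store everything have no backlog, and we give them $m_i^\star=0$. At the other nodes, put
\begin{align*}
m_i^\star=\lfloor B(\lambda_i-\alpha)^+/\log|\F|\rfloor,
\end{align*}
with $\alpha=\gamma$ in case (i) and $\alpha=4n$ in case (ii). If $\mu^\star(S)>0$, then $\mu^\star(S)/B\le\lambda(S)-\alpha$. Hence \eqref{eq:adm} holds in both cases, and $m^\star$ is admissible.

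Consider a node that misses some database and has $\lambda_i'>0$; all other nodes have $Q_i=0$. By \eqref{eq:gv}, in case (i) we have $LM_i(m^\star)/B\ge\lambda_i'+\gamma-O(1/B)$. In case (ii),
\begin{align*}
\frac{LM_i(m^\star)}B&\ge\lambda_i-4n-2n\log\big(e(2n+3)^2\big)-O(1/B)\\
&\ge\lambda_i'+n/10-O(1/B).
\end{align*}
Thus $M_i(m^\star)\ge B\lambda_i'/L+1$ for large $B$, uniformly in $\blam$.

Let $\bar M$ be the largest of all the $M_i(m)$. If $Q_i\ge K\bar M$, the longest queue at node $i$ fills its codeword. So the number $D_i$ of requests served always satisfies $Q_iD_i\ge Q_iM_i(m)-K\bar M^2$. By the choice of $m$, the conditional expected change of $\frac12\sum_iQ_i^2$ over a frame is at most
\begin{align*}
c_0+\sum\nolimits_iQ_i\big(B\lambda_i'/L-M_i(m^\star)\big)\le c_0-\sum\nolimits_iQ_i,
\end{align*}
where $c_0$ does not depend on the names. Summing over frames bounds the time-averaged expected backlog. It also gives $\E[Q_i(t)^2]=O(t)$, so $\E[Q_i(t)]/t\to0$.

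Errors occur only in frames that are not quiet. A frame serves $O(B)$ requests by \eqref{eq:adm}, so the error is below $\delta$ for large $B$.
\end{IEEEproof}

\section{Extensions to General Service Model}
\label{sec:ext}

Consider a wired network and the service chains of \cite{cai,cailong}, with arbitrary sources, destinations and processing nodes. For each client, fix a distribution over {\em live routes}, which specify the processing nodes and the paths of live and output packets. Let $\rho_i$ and $\rho_{ij}$ be the resulting processing and link loads, with static traffic excluded. Let $C_i$ be the processing capacity of node $i$. Each function uses a fixed integer number of objects, and $\psi_i$ is the resulting static demand at node $i$ in bits per slot.

\begin{proposition}
Suppose that $\rho_i<C_i$ at every processing node. Suppose also that there are rationals $C'_{ij}\ge0$ with $\rho_{ij}+C'_{ij}<C_{ij}$ on every link, such that $\psi(S)<C'(S)$ for every deficient $S$ with $\psi(S)>0$. Then some policy makes all queues rate stable for every name sequence.
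\end{proposition}

\begin{IEEEproof}
Group slots so that the shares $C'_{ij}$ become integers, and reserve these shares for static data. When a service request arrives, draw its live route and issue its object requests at the chosen processing nodes. For small $\gamma$, Theorem~\ref{thm:policy}(i) bounds the time-averaged expected backlog of these requests. Since arrivals are bounded, that backlog is $o(t)$ almost surely \cite[Ch.~2]{neely}.

Release a live packet once all its objects are decoded. The release rate on each route then equals its arrival rate. Give each step of each route a periodic share of its resource that exceeds its load. Each route becomes a line of queues, each served faster than it is fed, and such a line is rate stable.
\end{IEEEproof}

Routing charges a link with the {\em sum} of the static flows of all databases. Here it suffices to reserve slightly more than the {\em maximum} of $K$ flows, each of which would meet the whole demand $\psi$ from one database. This condition is only sufficient, since the live packets alone form a general multiple-unicast problem.

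\section{Comparison with Routing}

We now restrict attention to wired networks. Let $\Lambda_{\rm R}$ be the set of $\blam$ such that, for every map $\kappa$ from nodes to databases, a multicommodity flow delivers $\lambda_i$ from $\cV(\kappa(i))$ to each node $i$. By convexity, these are the rates whose static traffic meets the link constraints of \cite[Theorem~1]{cai} under every popularity profile. The {\em gain} of a network is the least factor $\chi\ge1$ with $\Lambda^\star\subseteq\chi\Lambda_{\rm R}$.

A one-way bottleneck, as in the introductory example, can make the gain linear in $n$. We therefore consider {\em symmetric} networks, with $C_{ij}=C_{ji}$. For prescribed unicast pairs, coding was recently shown to help in undirected networks \cite{zll}, by a factor that can be logarithmic in the number of pairs \cite{loggap}, although each message has a single copy. Under worst-case popularity the behavior is different. The gain is governed by the number of copies, which \cite{cai} calls the {\em cache index}.

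\subsection{Effects of the Cache Index}

\begin{theorem}\label{thm:gain}
Let $\chi(r)$ be the supremum of the gain over symmetric wired networks, of any size, in which every database has at most $r$ copies. As $r\to\infty$,
\begin{align*}
\Big(\frac1{3\ln2}-o(1)\Big)\ln r\le\chi(r)\le\frac12\ln r+O(\sqrt{\ln r}).
\end{align*}
\end{theorem}

A related factor-$3$ bound for unreplicated sources is due to Langberg and M\'edard \cite{lm}. Our upper bound uses a Lipschitz partition of unity, in the spirit of \cite{leenaor}.

\begin{IEEEproof}
{\em Lower bound.} For each $\epsilon>0$ there is $\theta\in(0,1)$ such that, for all large even $n$, some cubic graph on $n$ nodes has at least $(1-\epsilon)|S|$ edges leaving every set $S$ with $|S|\le\theta n$ \cite[Theorem~4.16]{hlw}. Take $n\in\{r-1,r\}$ and unit capacities. Let $h$ be the largest integer with $3\cdot2^h\le\theta n$.

For each node $i$, create a database that is stored at all nodes more than $h$ hops from $i$. Deficient sets have at most $\theta n$ nodes, so $(1-\epsilon)\bm1\in\Lambda^\star$ by Theorem~\ref{thm:region}. If each node requests its own database, every routed bit crosses more than $h$ of the $3n$ directed links. The common rate is then at most $3/h$, and the gain is at least $(1-\epsilon)h/3$.

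{\em Upper bound.} We may treat each connected component separately, and a component that misses a database has zero rates. So assume that the network is connected, and fix $\blam\in\Lambda^\star$. Give the directed links lengths $\ell_{ij}\ge0$, with directed distance $d$. Put
\begin{align*}
\Psi=\sum\nolimits_{(i,j)}C_{ij}\ell_{ij},\qquad R_i=\max_kd(\cV(k),i).
\end{align*}
By linear programming duality, $\blam/\chi\in\Lambda_{\rm R}$ if $\sum_i\lambda_iR_i\le\chi\Psi$ for all lengths.

Let $\bar\ell_{ij}=\ell_{ij}+\ell_{ji}$, so that $\Psi=\sum_{\{i,j\}}C_{ij}\bar\ell_{ij}$. If a function $f\ge0$ vanishes on some $\cV(k)$, its level sets $\{f>t\}$, $t\ge0$, are deficient. Integrating their cut conditions gives
\begin{align}\label{eq:coarea}
\sum\nolimits_i\lambda_if(i)\le\sum\nolimits_{\{i,j\}}C_{ij}|f(i)-f(j)|.
\end{align}

Let $W=\cV(1)$, and let $f_0$ be the distance from $W$ under $\bar\ell$. By \eqref{eq:coarea}, $\sum_i\lambda_if_0(i)\le\Psi$. For $v\in W$, put $\varphi_v(i)=(R_v-d(i,v))^+$. This function vanishes on the set $\cV(k)$ that attains $R_v$. Let $Y(i)=\max_{v\in W}\varphi_v(i)$. For the node $v\in W$ closest to $i$ under $\bar\ell$,
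\begin{align}\label{eq:split}
R_i\le\varphi_v(i)+d(i,v)+d(v,i)\le Y(i)+f_0(i).
\end{align}

We next divide $Y$ among the nodes of $W$. Set $\epsilon=(\ln r)^{-1/2}$, $\beta=\ln r+\sqrt{\ln r}$ and $\theta=re^{-\beta}$. For a vector $\varphi\in\mathbb R_+^W$ with largest entry $Y$, define
\begin{align*}
F_v(\varphi)=\frac1\epsilon\int_{(1-\epsilon)Y}^Y\frac{e^{\beta\varphi_v/t}-1}{\sum_{v'\in W}e^{\beta\varphi_{v'}/t}}\,dt.
\end{align*}
Then $F_v\ge0$, and $F_v=0$ when $\varphi_v=0$. The denominator is at least $e^\beta$, so the integrands sum to a number in $[1-\theta,1]$. Hence $\sum_vF_v\ge(1-\theta)Y$.

For adjacent $i,j$, move $\varphi$ linearly from $\varphi(i)$ to $\varphi(j)$ in unit time. All coordinates of the velocity $x$ lie in $[-\ell_{ji},\ell_{ij}]$. Let $\pi$ be the distribution proportional to $e^{\beta\varphi_v/t}$, and let $\bar x=\sum_v\pi_vx_v$. The absolute derivatives of the integrands sum to at most
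\begin{align*}
\frac\beta t\Big(\sum\nolimits_v\pi_v|x_v-\bar x|+\theta|\bar x|\Big)\le\frac\beta t\Big(\frac12+\theta\Big)\bar\ell_{ij},
\end{align*}
because a mean absolute deviation is at most half the range. Each limit of integration moves at speed at most $\bar\ell_{ij}$. Therefore
\begin{align*}
&\sum\nolimits_v|F_v(\varphi(i))-F_v(\varphi(j))|\le J\,\bar\ell_{ij},\\
&\text{where}\quad J=\frac{\beta(\frac12+\theta)}{1-\epsilon}+\frac2\epsilon.
\end{align*}
An endpoint with $Y=0$ is covered by continuity.

Apply \eqref{eq:coarea} to each function $F_v(\varphi(\cdot))$ and sum over $v$. This gives $(1-\theta)\sum_i\lambda_iY(i)\le J\Psi$. By \eqref{eq:split}, the gain is at most $1+J/(1-\theta)=\frac12\ln r+O(\sqrt{\ln r})$.
\end{IEEEproof}

\subsection{Effects of Additional Storage}

The lower bound above uses adversarial requests, and a placement that routing would prefer to change. An unbounded gain needs neither. In the next result the databases have equal finite sizes, and routing forwards a separate copy for each request, as in \cite{cai}.

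\begin{theorem}\label{thm:storage}
For all integers $h,a\ge1$ there is a symmetric wired network, with equal storage at all nodes and cache index $2^{O(h)}$, that has the following property. Let all nodes request independent, uniformly random objects at a common rate. Then the supremum of the rates supported by coding is at least $h/6$ times that of routing, even if routing has $a$ times the storage and may place uncoded pieces of objects arbitrarily.
\end{theorem}

\begin{IEEEproof}
{\em Network.} Take a cubic graph $\mathcal H$ with girth above $4h+1$ and $N=2^{O(h)}$ vertices \cite{es}. Let $\cB(x)$ be its ball of radius $h$ around $x$. By the girth, $b=|\cB(x)|$ is the same for all $x$, and $b'=|\cB(x)\cup\cB(y)|$ is the same for all adjacent $x,y$. Put $T=2ab$.

The nodes are the pairs $(x,\tau)$, where $\tau$ labels $\cB(x)$ with symbols from $\{1,\dots,T\}$. Unit links join $(x,\tau)$ and $(y,\tau')$ when $x,y$ are adjacent and $\tau,\tau'$ agree on $\cB(x)\cap\cB(y)$. Every node has degree $3T^{b'-b}$.

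There is one database for each labeling $\sigma$ of all of $\mathcal H$. It is stored at the $N$ nodes $(x,\sigma|_{\cB(x)})$, which form a copy $\mathcal H_\sigma$ of $\mathcal H$. Each node stores a fraction $T^{-b}$ of the library.

{\em Routing.} Along a path of at most $h$ hops from $(x,\tau)$, every node's ball contains $x$, so the label of $x$ never changes. Such paths reach at most $bT^{b-1}$ nodes. With $a$ times the storage, these nodes hold at most a fraction $ab/T=\frac12$ of the library. A requested bit therefore travels at least $h/2$ hops on average, and the rate is at most $6T^{b'-b}/h$.

{\em Coding.} Each link lies in $T^{N-b'}$ copies $\mathcal H_\sigma$; share it equally among them. When $(x,\tau)$ requests database $\sigma$, assign the request to the copy $\mathcal H_{\sigma'}$, where $\sigma'$ is $\sigma$ overwritten by $\tau$ on $\cB(x)$. This spreads the requests of a node evenly over its $T^{N-b}$ copies.

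Database $\sigma$ is stored at every node of $\mathcal H_{\sigma'}$ that is more than $2h$ hops from $x$ in $\mathcal H$. So, within one copy and for the databases assigned to it, every deficient set $S$ lies in a ball of radius $2h$. It induces a forest, and at least $|S|$ edges leave it. By Theorem~\ref{thm:policy}(i), each copy supports every rate below $T^{b'-N}$ at each of its nodes. Summing over the copies of a node gives every rate below $T^{b'-b}$.
\end{IEEEproof}

\section{Conclusions}

For a fixed placement of large databases, the rates that can be guaranteed under every request pattern are governed by the cuts that miss some database. This description is exact in linear networks and holds within $O(n\log n)$ bits per node in Gaussian networks. A max-weight policy attains it by letting each group of caches precode its own objects through a shared relay code. In symmetric wired networks, the largest loss from using routing instead grows logarithmically with the cache index.

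The converse relies on the possibility that all requests fall on one database. It does not determine the capacity for a prescribed popularity profile, a problem that contains multiple unicast and index coding. Nor does it cover placements that split or encode individual objects.

\end{document}
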